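# Fair Core Imputations of the $b$-Matching Game on Graphs with Few Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

A core imputation divides the worth of a cooperative game so that no sub-coalition gains by leaving. For the bipartite $b$-matching game with unconstrained edges, Gangam, Taherijam and Vazirani described the core of a star by marginal utilities. They also proved that, on general graphs, it is NP-hard to find a core imputation with the largest minimum profit or the smallest maximum profit. We ask how closely these two goals can be approached while staying exactly in the core.

On a forest, we show that a single core imputation pays every agent on a chosen side its marginal utility. No other graphs have this property for all weights and capacities. Our main algorithm applies to graphs with a bounded number of independent cycles in each component. Given an imputation, it finds either an unstable coalition or a core imputation in which every agent keeps a $1-\varepsilon$ fraction of its profit. This gives fully polynomial-time approximation schemes for both fairness goals on these graphs.

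Both exact problems remain NP-hard on trees. On graphs that become trees when one vertex is deleted, the largest minimum profit cannot be approximated within any factor unless P = NP.

## 1 Introduction

The core protects every sub-coalition, but a core imputation can still treat individual agents very unequally. Two standard remedies are the *maximin* core imputation, whose smallest profit is as large as possible, and the *minimax* core imputation, whose largest profit is as small as possible. For the $b$-matching game, both are NP-hard to find [GTV25].

One response is to optimize over the Owen set, the part of the core that comes from optimal dual solutions [GGSV24]. This can lose a great deal, even on a star. Take $r\ge2$ leaves of capacity $r$, a center of capacity $r^2-1$, and unit weights. The only Owen imputation gives everything to the center. Yet each leaf has marginal utility $r-1$, so by [GTV25, Lemma 1] the equal split is in the core.

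This raises a question: *beyond stars, where can we find an imputation that is exactly stable and nearly as fair as the core allows?* The hardness in [GTV25] comes from knapsack, which suggests rounding the numbers. There are two obstacles. Rounding yields only approximate stability, and the maximin profit can be exponentially smaller than the worths being rounded. We overcome both when the graph has few cycles.

**Results:** Capacities and weights are given in binary throughout.

1. On a forest, some core imputation pays all agents on one side their marginal utilities. On every graph with a cycle, this fails for some weights and capacities (Theorem 1). Hence, on a forest, one efficiently computable core imputation gives each agent at least half of its profit in any core imputation.
2. Suppose each component has at most $k$ independent cycles, with $k$ fixed. Given an imputation $p$, we find either an unstable coalition or a core imputation $q\ge(1-\varepsilon)p$, in time polynomial in the input and $1/\varepsilon$ (Theorem 3).
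3. On the same graphs, the maximin and minimax problems have fully polynomial-time approximation schemes whose output lies in the core (Theorem 4).
4. Both problems are NP-hard to solve exactly on trees. On a tree with one extra vertex, it is co-NP-hard to decide whether the maximin profit is positive (Theorem 5).

## 2 Related Works

The core of the assignment game has a best point for each side [SS71], at which that side receives its marginal utilities [Dem82, Leo83]. The edge-unconstrained $b$-matching game, also called the transportation game, has a non-empty core [Owe75, SSLGJ01]. However, agents with positive marginal utility may be paid nothing throughout it, as in [ANS24, Example 4].

With a single seller, marginal utilities are in the core when buyers are substitutes [BO02]. For superadditive games on a tree, the hierarchical outcome of [Dem04] gives one chosen agent its marginal utility. Theorem 1 does this for a whole side at once.

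The closest work is [GTV25]. It solves core membership on stars, proves that detecting an unstable coalition under a general profit share is NP-complete on stars, and derives the hardness of fair core imputations. Leximin and leximax imputations can be computed within the Owen set [GGSV24]. The core has a polynomial-size description when one side has unit capacities [ANS24]. For the edge-constrained game, where capacities are effectively bounded by degrees, the nucleolus is computable on graphs of bounded treewidth [KT20]. We know of no earlier approximation scheme for maximin or minimax core imputations on trees with arbitrary capacities.

We use several known ideas. The exchange argument behind substitutes and complements goes back to [Sha62, GP81]. Thinning the lists of a dynamic program is standard for knapsack [IK75], as is running the ellipsoid method with an approximate oracle [KK82]. Theorem 3 uses an error-tolerant form of the hierarchical outcome. The main new step is Lemma 2, which lets us thin lists at the scale of the agents' profits, however small these are.

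## 3 Preliminaries

Let $G=(U,V,E)$ be bipartite, with agents $N=U\cup V$, $n=|N|$, weights $w:E\to\mathbb Q_+$ and capacities $b:N\to\mathbb Z_+$. The *load* of $v$ under $x\in\mathbb Z_+^E$ is $x(v)=\sum_{e\ni v}x_e$. The vector $x$ is a *$b$-matching* if $x(v)\le b_v$ for all $v$.

**Definition 1.** The *worth* $\nu(S)$ of $S\subseteq N$ is the maximum weight of a $b$-matching in $G[S]$. The *marginal utility* of $v$ is $\mu(v)=\nu(N)-\nu(N\setminus\{v\})$.

**Definition 2.** A *profit share* is a vector $p\in\mathbb R_+^N$, and an *imputation* is a profit share with $p(N)=\nu(N)$. A coalition $S$ is *unstable* if $p(S)<\nu(S)$. The *core* is the set of imputations with no unstable coalition.

**Definition 3.** A connected graph with $n$ vertices and $n-1+k$ edges has *$k$ independent cycles*.

Profit shares given to an algorithm are rational, and $|I|$ denotes the input size. The function $\nu$ is computable in polynomial time. It is superadditive, and additive over connected components. So it suffices to check the core inequalities on connected coalitions, with the singletons giving non-negativity. Every core imputation satisfies $p_v\le\mu(v)$.

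We compare two vectors $x,x'\in\mathbb Z_+^E$ as follows. Replace each edge $e$ by $|x'_e-x_e|$ arcs, directed from $U$ to $V$ if $x'_e>x_e$ and from $V$ to $U$ otherwise. A *source* has more outgoing than incoming arcs, and a *sink* has fewer. Thus the sinks are the $u\in U$ with $x'(u)<x(u)$ and the $v\in V$ with $x'(v)>x(v)$.

The arcs split into directed cycles and source-to-sink paths. To *apply* a path to $x$, add one on its arcs from $U$ to $V$ and subtract one on its other arcs. This changes loads only at the two ends of the path. Applying any set of the paths gives a vector whose entries and loads lie between those of $x$ and $x'$.

**Lemma 1.** Let $Z_1,Z_2$ be disjoint sets of vertices containing no sink. There are $y,y'\in\mathbb Z_+^E$ with $y+y'=x+x'$ and all loads between those of $x$ and $x'$, such that $y(v)=x'(v)$ on $Z_1$ and $y(v)=x(v)$ on $Z_2$.

*Proof.* Obtain $y$ by applying the paths that start in $Z_1$, and put $y'=x+x'-y$. No path ends in $Z_1\cup Z_2$, so the loads are as claimed. ∎

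## 4 Forests

### 4.1 Marginal Utilities in the Core

**Theorem 1.** If $G$ is a forest, a core imputation $p$ with $p_v=\mu(v)$ for all $v\in V$ exists and can be found in polynomial time. If $G$ has a cycle, there are weights in $\{0,1\}$ and capacities in $\{1,2\}$ under which some $v\in V$ has $\mu(v)=1$ but receives nothing in every core imputation.

*Proof.* For the first part we may assume that $G$ is a tree. For an edge $e$, let $U_e$ and $V_e$ be the vertex sets of the components of $G-e$ containing its $U$-end and its $V$-end. Put
$$m_e=\nu(N)-\nu(U_e)-\nu(V_e).$$
Define $p$ by $p(N)=\nu(N)$ and $p(U_e)=\nu(U_e)$ for all $e$. After rooting $G$, these equations prescribe the total on every rooted subtree, so they determine $p$. Note that $p(V_e)=\nu(V_e)+m_e$.

Let $S$ be connected, and let $D$ be the set of edges from $S\cap U$ to $N\setminus S$. Each component of $G-S$ is a set $V_e$ with $e\in D$, or a set $U_e$. Hence
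$$p(S)=\nu(N)-\nu(N\setminus S)-\sum_{e\in D}m_e. \tag{1}$$
For $S=\{v\}$ with $v\in V$, this gives $p_v=\mu(v)$.

**Claim 1.** Every $b$-matching $x'$ that avoids $D$ has weight at most $\nu(N)-\sum_{e\in D}m_e$.

*Proof.* Compare an optimal $b$-matching $x$ of $G$ with $x'$. There are no directed cycles, and all arcs on edges of $D$ point into $S$. A path in a tree enters a connected set at most once, so each path uses at most one edge of $D$.

Applying the paths through $e\in D$ gives a $b$-matching of $G-e$. These paths therefore change the weight by at most $-m_e$. The paths avoiding $D$ change it by at most $0$, since $x$ is optimal. Summing proves the claim. ∎

Apply Claim 1 to the union of optimal $b$-matchings of $S$ and $N\setminus S$. By (1), we get $p(S)\ge\nu(S)$, so $p$ is in the core.

For the second part, take a cycle of length $2r$. Give its edges weight $1$ and all other edges weight $0$. Give one vertex $v\in V$ of the cycle capacity $2$, and every other vertex capacity $1$. Then $\nu(N)=r$ and $\mu(v)=1$.

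If any other vertex $v'\in V$ of the cycle is deleted, each $U$-vertex of the remaining path can be matched to its neighbor in the direction of $v$. So $\mu(v')=0$, and $v'$ receives nothing in the core. Each of the $r$ vertices of $U$ on the cycle has such a neighbor on the cycle, and must therefore receive at least $1$. Nothing is left for $v$. ∎

**Corollary 1.** On a forest, a core imputation $q$ with $q_v\ge\mu(v)/2$ for all $v\in N$ can be found in polynomial time. In particular, $q\ge p/2$ for every core imputation $p$, including the leximin one.

*Proof.* Average the imputations that Theorem 1 gives for the two sides. ∎

### 4.2 Coalitions under General Profit Shares

To improve on the factor two for the maximin profit, we must handle groups of agents drawn from both sides.

**Definition 4.** For a profit share $\ell$, let
$$\nu_\ell(S)=\max_{X\subseteq S}\ \big[\ell(X)+\nu(S\setminus X)\big].$$

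This is the worth of $S$ when each agent $v$ may stay unmatched and collect $\ell_v$. The function $\nu_\ell$ is superadditive and non-decreasing in $\ell$, and $\nu_\ell(S)\ge\max\{\nu(S),\ell(S)\}$. The next theorem approximates it with an error that falls only on $\ell$.

**Theorem 2.** Given a game on a tree, a profit share $\ell$ and $\eta\in(0,1)$, we can find in time $\mathrm{poly}(|I|,1/\eta)$ a set $X\subseteq N$ with
$$\ell(X)+\nu(N\setminus X)\ \ge\ \nu_{(1-\eta)\ell}(N).$$

*Proof.* A *branch* is a subtree $H$ with a distinguished vertex $o$, its *port*. Let $X$ be a set of non-port vertices of $H$ and let $a\ge0$ be an integer. Define $\varphi_X(a)$ as the maximum weight of a vector $x\in\mathbb Z_+^{E(H)}$ with
$$x(o)=a,\qquad x(v)=0\ \ (v\in X),\qquad x(v)\le b_v\ \ (v\ne o).$$
The value is $-\infty$ if there is no such vector. The function $\varphi_X$ is finite on an integer interval that starts at $0$ and ends below $B=2+\sum_v b_v$. It is concave there, because the corresponding linear program has integral optima.

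Root the tree, and give the root an artificial parent through an edge of weight zero. This whole tree, with the artificial parent as port, is built from single vertices by at most $2n$ operations of two kinds.

* **Join** two branches that share only their port. Then
$$\varphi_{X_1\cup X_2}(a)=\max_{a_1+a_2=a}\big[\varphi^{(1)}_{X_1}(a_1)+\varphi^{(2)}_{X_2}(a_2)\big]. \tag{2}$$
* **Extend** a branch with port $v$ by the edge $e$ to its parent, which becomes the port. For $v\notin X$ and $0\le a\le b_v$,
$$\varphi^{\rm new}_X(a)=w_ea+\max_{0\le s\le b_v-a}\varphi_X(s),\qquad \varphi^{\rm new}_{X\cup\{v\}}(0)=\varphi_X(0). \tag{3}$$
All other values are $-\infty$.

A join merges two lists of slopes, and an extension adds at most one linear piece. So each $\varphi_X$ has at most $n$ linear pieces and can be computed in polynomial time. In the final branch, $\varphi_X(0)=\nu(N\setminus X)$.

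Fix a branch and write $\varphi=\varphi_\emptyset$. Where $\varphi$ is finite, let
$$h_X(a)=\varphi(a)-\varphi_X(a)\in[0,\infty]$$
be the cost of leaving $X$ unmatched at load $a$. It is non-decreasing in $X$. It is convex in $a$ on any interval where $\varphi$ is linear. Different sets may be cheap at different loads, but the next lemma finds one load that suits them all.

**Lemma 2.** Let $\varphi$ be linear on an integer interval $J$. Let $\mathcal F$ be a family of sets such that each $X\in\mathcal F$ has $h_X(a)\le K$ for some $a\in J$. Then there is $z\in J$ with $h_X(z)\le3K$ for all $X\in\mathcal F$.

*Proof.* By symmetry assume $o\in U$. Let $P\subseteq U\setminus\{o\}$ and $Q\subseteq V$ be sets of vertices of the branch. We prove two facts for $a,a'\in J$. In each we may assume that the right-hand side is finite.

*(i) If $a\le a'$, then $h_P(a')\le h_P(a)$ and $h_Q(a)\le h_Q(a')$.*

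Let $x$ attain $\varphi_P(a)$ and $x'$ attain $\varphi(a')$. No vertex of $P\cup\{o\}$ is a sink. Lemma 1 with $Z_1=\{o\}$ and $Z_2=P$ gives
$$\varphi_P(a')+\varphi(a)\ge\varphi_P(a)+\varphi(a').$$
Next let $x$ attain $\varphi(a)$ and $x'$ attain $\varphi_Q(a')$. No vertex of $Q\cup\{o\}$ is a sink. Lemma 1 with $Z_1=Q$ and $Z_2=\{o\}$ gives
$$\varphi_Q(a)+\varphi(a')\ge\varphi(a)+\varphi_Q(a').$$

*(ii) For $a,a'$ in either order, some integer $z$ between them satisfies $h_{P\cup Q}(z)\le h_P(a)+h_Q(a')$.*

Let $x$ attain $\varphi_P(a)$ and $x'$ attain $\varphi_Q(a')$. No vertex of $P\cup Q$ is a sink. Apply Lemma 1 with $Z_1=Q$ and $Z_2=P$, and put $z=y(o)$. Then
$$\varphi_{P\cup Q}(z)+\varphi(a+a'-z)\ge\varphi_P(a)+\varphi_Q(a').$$
Linearity gives $\varphi(z)+\varphi(a+a'-z)=\varphi(a)+\varphi(a')$, which proves (ii).

Now take $X,Y\in\mathcal F$ with $h_X(a)\le K$ and $h_Y(a')\le K$, where $a\le a'$. Apply (ii) to $Y\cap U$ at $a'$ and $X\cap V$ at $a$. This gives $z\in[a,a']$ with
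$$h_{Y\cap U}(z)\le2K,\qquad h_{X\cap V}(z)\le2K.$$
By (i),
$$h_{X\cap U}(z)\le h_X(a)\le K,\qquad h_{Y\cap V}(z)\le h_Y(a')\le K.$$
Applying (ii) with both loads equal to $z$ yields $h_X(z)\le3K$ and $h_Y(z)\le3K$.

By convexity, the sets $\{z\in J:h_X(z)\le3K\}$, for $X\in\mathcal F$, are intervals. They intersect pairwise, so they have a common point. ∎

Say that a family $\mathcal L'$ *represents* a family $\mathcal L$ *with error $\delta$* if, for every $X\in\mathcal L$ and every $a$, some $X'\in\mathcal L'$ satisfies
$$\ell(X')+\varphi_{X'}(a)\ge\ell(X)+\varphi_X(a)-\delta.$$

**Lemma 3.** Let $K>0$, and let $\mathcal L\ni\emptyset$ be a family with $\ell(X)\le K$ for all $X\in\mathcal L$. For any integer $m\ge1$, we can find in time $\mathrm{poly}(|I|,|\mathcal L|,m)$ a subfamily of size $O(nm^2\log B)$ that contains $\emptyset$ and represents $\mathcal L$ with error $5K/m$.

*Proof.* Keep $\emptyset$, and treat each of the at most $n$ linear pieces $J$ of $\varphi$ separately. Put $f_X=\ell(X)-h_X$. This function is concave on $J$ and at most $K$. If $f_X(a)<0$, then $\emptyset$ is better than $X$ at $a$. So only the pairs $(X,a)$ with $f_X(a)\ge0$ need attention.

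Such a pair has $h_X(a)\le K$. By Lemma 2, there is $z\in J$ with $f_X(z)\ge-3K$ for every set $X$ that occurs in such a pair. We find $z$ by intersecting the corresponding intervals.

Divide $J$ into cells, one of which is $\{z\}$. On each side of $z$, and for each $i\ge0$, divide the range of distances $[2^i,2^{i+1})$ from $z$ into $m$ equal parts. This gives $O(m\log B)$ cells.

For each cell and each $j\in\{0,\dots,m\}$, consider the pairs $(X',a')$ with $X'\in\mathcal L$, $a'$ in the cell and $f_{X'}(a')\ge jK/m$. If there are any, choose one with $|a'-z|$ largest and keep its set. The functions are explicit and piecewise linear, so this takes polynomial time.

Suppose $f_X(a)\ge0$. Let $j=\lfloor mf_X(a)/K\rfloor$, and let $(X',a')$ be the pair chosen for $j$ and the cell of $a$. Then $a$ lies between $z$ and $a'$, and $|a'-a|\le|a'-z|/m$. Since $f_{X'}(a')-f_{X'}(z)\le4K$, concavity gives
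$$f_{X'}(a)\ \ge\ f_{X'}(a')-\frac{4K}{m}\ \ge\ f_X(a)-\frac{5K}{m}.$$
Adding $\varphi(a)$ to both sides proves the lemma. ∎

We now finish the proof of Theorem 2. Let $Y$ attain $\nu_{(1-\eta)\ell}(N)$. If $\ell(Y)=0$, then $X=\emptyset$ works. Otherwise, by trying at most $n$ values and keeping the best answer, we may assume that we know $\Lambda=\max_{v\in Y}\ell_v>0$. Call $v$ *eligible* if $\ell_v\le\Lambda$. Put $K=n\Lambda$ and $m=\lceil10n^2/\eta\rceil$.

For each branch, maintain a list that represents all sets of its eligible non-port vertices. A single vertex has the list $\{\emptyset\}$. At a join, take all unions of one set from each list; by (2), the errors add. At an extension from $v$, take every listed $X$, and also $X\cup\{v\}$ if $v$ is eligible; by (3), the error does not grow. After each operation, apply Lemma 3.

All lists have polynomial size, and the final error is at most $2n\cdot5K/m\le\eta\Lambda\le\eta\,\ell(Y)$. Taking $a=0$, the final list contains a set $X$ with
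$$\ell(X)+\nu(N\setminus X)\ge(1-\eta)\ell(Y)+\nu(N\setminus Y).$$
The best set in the list therefore meets the bound. ∎

## 5 Graphs with Cycles

Theorem 2 extends to connected graphs with $k$ independent cycles, at the cost of a factor $n^{O(k)}$ in time. Indeed, every coalition has an optimal $b$-matching whose support is a forest: on a cycle in the support, shift multiplicity alternately in the better direction until an edge vanishes. This forest extends to a spanning tree. So it suffices to run Theorem 2 on each of the at most $|E|^k$ spanning trees and keep the best set.

### 5.1 Core imputations

**Theorem 3.** Suppose each component of $G$ has at most $k$ independent cycles. Given an imputation $p$ and $\varepsilon\in(0,1)$, we can find in time $n^{O(k)}\mathrm{poly}(|I|,1/\varepsilon)$ either a coalition that is unstable under $p$, or a core imputation $q$ with $q_v\ge(1-\varepsilon)p_v$ for all $v$.

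*Proof.* If some component is unstable, return it. Otherwise $p$ is an imputation on each component, so we may assume that $G$ is connected.

If $G$ is a tree, let $C$ consist of one vertex. Otherwise, let $C$ be what remains after repeatedly deleting vertices of degree one. Removing the edges of $G[C]$ leaves a forest in which each tree contains exactly one vertex of $C$. Root each tree there. Let $d(v)$ be the depth of $v$, and let $T_v$ consist of $v$ and its descendants. For $R\subseteq C$, put $T_R=\bigcup_{v\in R}T_v$.

There are $n^{O(k)}$ connected sets $R\subseteq C$, and they can be listed. Indeed, if $G$ is not a tree, then $G[C]$ is a union of at most $3k$ paths, possibly closed, whose inner vertices have degree two in $G[C]$. A connected set meets each of them in at most two subpaths.

Put $\eta=\varepsilon/n$, and write $\nu^{(d)}$ for $\nu_\ell$ with $\ell=(1-\eta)^dp$. Thus $\nu^{(0)}\ge\nu^{(1)}\ge\cdots$. The algorithm has three steps.

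1. For each connected $R\subseteq C$, apply the extension of Theorem 2 to $G[T_R]$ with $\ell=p$, obtaining $X$. If $T_R\setminus X$ is unstable, return it. Otherwise
$$p(T_R)\ \ge\ p(X)+\nu(T_R\setminus X)\ \ge\ \nu^{(1)}(T_R). \tag{4}$$
2. For each $v\notin C$, apply Theorem 2 to $G[T_v]$ with $\ell=(1-\eta)^{d(v)}p$. The value $\pi_v=\ell(X)+\nu(T_v\setminus X)$ of the set found satisfies
$$\nu^{(d(v)+1)}(T_v)\ \le\ \pi_v\ \le\ \nu^{(d(v))}(T_v). \tag{5}$$
3. Put $\pi_v=p(T_v)$ for $v\in C$. Return the vector $q_v=\pi_v-\sum_{c\text{ a child of }v}\pi_c$.

Then $q(T_v)=\pi_v$ for every $v$, and so $q(N)=p(N)=\nu(N)$.

**Claim 2.** Every connected coalition $S$ satisfies $q(S)\ge\nu^{(n)}(S)$.

*Proof.* If $S$ meets $C$, then $R=S\cap C$ is connected; put $T=T_R$ and $d=0$. Otherwise, let $v$ be the vertex of $S$ of least depth; put $T=T_v$ and $d=d(v)$. In both cases $S\subseteq T$ and $d+1\le n$. By (4) or (5), we have $q(T)\ge\nu^{(d+1)}(T)$.

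The set $T\setminus S$ is a disjoint union of subtrees $T_c$ with $d(c)\ge d+1$. By (5), each has $q(T_c)\le\nu^{(d+1)}(T_c)$. Superadditivity now gives
$$q(S)\ \ge\ \nu^{(d+1)}(T)-\sum_c\nu^{(d+1)}(T_c)\ \ge\ \nu^{(d+1)}(S)\ \ge\ \nu^{(n)}(S).$$
This proves the claim. ∎

Since $\nu^{(n)}\ge\nu$, the vector $q$ is in the core. Taking $S=\{v\}$ gives $q_v\ge(1-\eta)^np_v\ge(1-\varepsilon)p_v$. ∎

### 5.2 Fair core imputations

The case $j=1$ of the next theorem covers the maximin and minimax problems.

**Theorem 4.** Suppose each component of $G$ has at most $k$ independent cycles. Given $j\in\{1,\dots,n\}$ and $\varepsilon\in(0,1)$, each of the following can be found in time $n^{O(k)}\mathrm{poly}(|I|,1/\varepsilon)$:

(a) a core imputation whose sum of the $j$ smallest profits is at least $1-\varepsilon$ times the maximum of this sum over the core;

(b) a core imputation whose sum of the $j$ largest profits is at most $1+\varepsilon$ times the minimum of this sum over the core.

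*Proof.* We use the ellipsoid method in the following form [GLS88, Theorem 6.4.1]. Suppose a polyhedron in $\mathbb R^n$ is defined by inequalities of encoding length at most $L$ each, and is given by a separation oracle. Then one can find a point in it, or establish that it is empty, in oracle time polynomial in $n$ and $L$.

For a rational $t$, let $Q_t$ be the set of imputations with $p(S)\ge t$ for all $|S|=j$ in case (a), and with $p(S)\le t$ for all $|S|=j$ in case (b). We can separate over $Q_t$ by sorting.

Run the ellipsoid method on the intersection of $Q_t$ with the core. If a query point $p$ is outside $Q_t$, return a violated inequality. Otherwise apply Theorem 3 with accuracy $\varepsilon/n$. If it finds an unstable coalition, return that inequality. If it finds a core imputation $q$, stop.

Every answer given before stopping is a correct separation answer. If the method outputs a point, apply Theorem 3 to it as well. So the procedure has two possible outcomes:

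* it *succeeds*, with $p\in Q_t$ and a core imputation $q\ge(1-\varepsilon/n)p$; or
* it *fails*, and $Q_t$ contains no core imputation.

Let $t^*$ be the optimum. We may assume $\nu(N)>0$.

In case (a), $t^*$ is the value of a linear program in $n+1$ variables whose constraints each have polynomial encoding length. So $t^*=0$ or $t^*\ge2^{-L'}$, for a computable $L'$ polynomial in $|I|$. The procedure succeeds at $t=0$, and failure at $t$ implies $t>t^*$. Bisection of $[0,\nu(N)+1]$ to width $\varepsilon2^{-L'}$ gives a success at some $t\ge(1-\varepsilon)t^*$. The $j$ smallest profits of $q$ then sum to at least $(1-2\varepsilon)t^*$.

In case (b), $t^*\ge\nu(N)/n$. The procedure succeeds at $t=\nu(N)$, and failure at $t$ implies $t<t^*$. Bisection of $[0,\nu(N)]$ gives a success at some $t\le t^*+\varepsilon\nu(N)/n$. For $|S|=j$,
$$q(S)=\nu(N)-q(N\setminus S)\ \le\ p(S)+\frac{\varepsilon}{n}\nu(N)\ \le\ (1+2\varepsilon)t^*.$$

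Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. ∎

### 5.3 Hardness

Unless P = NP, Theorem 4 cannot be made exact, and part (a) does not extend to graphs of treewidth two. We do not prove a corresponding inapproximability result for part (b).

**Theorem 5.**

(a) On trees, it is NP-hard to find a maximin or a minimax core imputation.

(b) On graphs that become trees when one vertex is deleted, it is NP-hard to distinguish games with maximin profit $0$ from games with maximin profit at least $1$.

*Proof.* Both parts use the partner vertices of [GTV25]. Let $v'$ be a leaf attached to $v$, with $b_{v'}\le b_v$, whose edge has positive weight and is strictly the heaviest at $v$. In a coalition containing both vertices, every optimal $b$-matching uses $vv'$ exactly $b_{v'}$ times. Otherwise we could add a copy of $vv'$, dropping a lighter edge at $v$ if necessary.

**(a)** By [GTV25, Theorem 3], it is NP-complete to decide whether a profit share $p$ on a star with positive capacities has an unstable coalition. Let $M$ exceed all its weights and profits. Attach to each $v$ a partner $v'$ of capacity $b_v$ by an edge of weight $M$, and put $p_{v'}=Mb_v-p_v$.

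This makes $p$ an imputation on a tree $G_1$. In any coalition, a pair $v,v'$ contributes $Mb_v$ to both worth and profit, and a lone partner contributes no worth. So $p$ is in the core of $G_1$ exactly when the star has no unstable coalition.

Now apply the construction of [GTV25, Theorem 9] with a larger constant. Let $t=1+\max_vp_v+\max_ew_e$, the maxima being taken in $G_1$. Raise the capacity of each vertex $v$ of $G_1$ by one, and attach to it a new partner of capacity $1$ by an edge of weight $2t-p_v$. The result is a tree $G_2$ in which the equal split pays $t$ to everyone.

Adding a missing new partner to a coalition raises its worth by at least $2t-p_v-\max_ew_e>t$, and a lone new partner can be dropped. So it suffices to check coalitions consisting of a set $S$ of vertices of $G_1$ together with their new partners. Such a coalition has profit $2t|S|$ and worth $\nu(S)+2t|S|-p(S)$, where $\nu$ refers to $G_1$.

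Hence the equal split is in the core of $G_2$ exactly when $p$ is in the core of $G_1$. When the equal split is in the core, it is the only maximin and the only minimax core imputation. Finding either therefore decides the problem on the star.

**(b)** We reduce from Partition: given positive integers $a_1,\dots,a_r$ with sum $2A$, does some subset sum to $A$?

Let $G_0$ be complete bipartite with unit weights. One side consists of two centers $u_1,u_2$, each of capacity $6A+1$. The other side consists of items $v_i$ of capacity $6a_i$, an agent $z$ of capacity $2$, and an agent $s$ of capacity $1$.

Obtain $G$ by raising the capacity of $s$ to $2$ and attaching a partner $s'$ of capacity $1$ by an edge of weight $3$. Then $G-u_1$ is a tree, and $\nu(N)=12A+5$.

*Case (i): the items split into sets $I_1,I_2$, each of sum $A$.* The coalitions
$$\{u_1,s,s'\}\cup I_1,\qquad\{u_2,s,s'\}\cup I_2,\qquad N\setminus\{s,s'\}$$
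have worths $6A+4$, $6A+4$ and $12A+2$, which sum to $2\nu(N)$. They cover $z$ once and every other agent twice. So every core imputation has $p_z=0$.

*Case (ii): no subset has sum $A$.* In $G_0$, pay $3A+\frac12$ to each center, $3a_i$ to $v_i$, $1$ to $z$, and $0$ to $s$. These sum to the worth $12A+2$. A coalition without a center has worth zero. Consider any other coalition, and let $\alpha$ be the sum of the $a_i$ over its items.

* With one center and $\alpha\le A-1$, its worth is at most $6\alpha+3\le3\alpha+3A$.
* With one center and $\alpha\ge A+1$, its worth is at most $6A+1\le3\alpha+3A$.
* With both centers and $\alpha\le2A-1$, its worth is at most $6\alpha+3\le3\alpha+6A$.
* With both centers and $\alpha=2A$, its worth is at most $12A+2$ if it contains $z$, and at most $12A+1$ otherwise.

In each case the profit covers the worth, so this imputation is in the core of $G_0$.

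In $G$, pay $2$ to $s$ and $1$ to $s'$, leaving the other profits unchanged. Adding $s'$ to a coalition that contains $s$ raises its worth by at least $2$, and a lone $s'$ can be dropped. So it suffices to check coalitions containing both or neither. The pair adds $3$ to both the worth and the profit of the corresponding coalition of $G_0$. Thus we have a core imputation of $G$ that pays everyone at least $1$. ∎
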